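# The Worst-Case Size of Spectral Tests Based on Pairwise Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Type I error guarantee of the spectral energy distance test can be made uniform in the underlying distribution. For large samples of sizes $m<n$ in a fixed ratio, the worst-case size at nominal level $\alpha$ is a power of $\alpha$ as $\alpha\to0$, and we find the exponent exactly. Over all semimetrics of negative type it is $2mn/(m^2+n^2)$, and it is attained by the Manhattan distance. For a power $q\in(0,2)$ of the Euclidean distance it is $2mn\log(n/m)/(n^2-m^2)$, which is strictly larger and depends on neither $q$ nor the dimension. No moment conditions are imposed. Finally, we show that the spectral distance covariance test has worst-case size one at every level, even for bounded data.

## 1. Introduction

Tests based on pairwise distances are widely used to compare distributions and to detect dependence. The energy distance (Székely & Rizzo, 2004) and the distance covariance (Székely et al., 2007) are easy to compute, but their null distributions depend on the unknown law of the data. Resampling gives a threshold at a cost that grows as the level decreases. Analytic thresholds are therefore attractive at small levels, as in multiple testing.

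Sejdinovic et al. (2012) showed that these statistics are kernel statistics, for every semimetric of negative type. This allowed them to use the spectral method of Gretton et al. (2009) and Zhang et al. (2011), in which the threshold is a quantile of a weighted sum of chi-squares, with weights taken from the Gram matrix. Their guarantee concerns one fixed distribution, with a finite first moment and a square-root summable spectrum. In their experiments, the spectral and resampling tests could not be told apart. The two-sample test is described there for equal sample sizes, and extends directly to unequal ones.

We ask what guarantee holds for all distributions at once. First, with $x=\log(n/m)$, the worst-case asymptotic size is $\alpha^{\nu+o(1)}$ as $\alpha\to0$, where

$$\nu=\frac{2mn}{m^2+n^2}=\frac1{\cosh x}.$$

Second, for the family $\|z-z'\|^q$, $0<q<2$, it is $\alpha^{\kappa+o(1)}$, where

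$$\kappa=\frac{2mn\log(n/m)}{n^2-m^2}=\frac{x}{\sinh x}.$$

Since $\nu<\kappa<1$ when $m\ne n$, passing from Euclidean distances to general semimetrics has a definite cost in calibration. For $m:n=1:9$ we have $\nu\approx0.22$ and $\kappa\approx0.49$. With the Manhattan distance, nominal levels of $0.05$ and $10^{-6}$ can then give actual sizes above $0.12$ and $0.006$. Third, the independence test has no uniform guarantee at all.

Inflated errors of chi-square calibrations in unbalanced designs are well known in statistical genetics, where they are treated by saddlepoint corrections (Dey et al., 2017; Zhao et al., 2020). To our knowledge, their largest possible extent for kernel statistics has not been determined. The closest worst-case results concern symmetric signs, which correspond to $m=n$. Pinelis (1994) compares the tails of quadratic forms in signs with Gaussian tails for projection matrices, and Chasapis et al. (2022) do so for matrices of rank two.

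Section 2 defines the tests. Section 3 gives the two exponents and the examples that attain them, and Section 4 treats independence. All proofs are in the Appendix.

## 2. Definitions and Notation

In this section, we define the spectral test and its worst-case size, and express the statistic as a quadratic form in the sample labels.

### 2.1 The Spectral Test

Let $\rho$ be a measurable semimetric of negative type on $\mathcal Z$. Its distance kernel $k(z,z')=\frac12[\rho(z,z_0)+\rho(z',z_0)-\rho(z,z')]$ is positive definite. Pool two samples of sizes $m\le n$ into $z_1,\dots,z_N$, where $N=m+n$. Let $K$ be the Gram matrix, $R$ the matrix of $\rho$-distances, and $H=I-\mathbf 1\mathbf 1^\top/N$. Put

$$A=\frac1NHKH=-\frac1{2N}HRH .$$

Then $A$ is positive semidefinite and $A\mathbf 1=0$. We write $\|A\|$ and $\|A\|_F$ for its operator and Frobenius norms.

Set $\sigma_i=\sqrt{n/m}$ on the first sample and $\sigma_i=-\sqrt{m/n}$ on the second. The V-statistic for the squared maximum mean discrepancy, which is half the empirical energy distance, equals $\frac N{mn}T$ with

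$$T=\sigma^\top A\sigma .$$

**Definition 1. (Spectral test)** Let $g$ be a standard Gaussian vector, and let $t_\alpha(A)$ be the $(1-\alpha)$-quantile of $Q=g^\top Ag$ given $A$. The *spectral test* rejects when $T>t_\alpha(A)$.

Here $Q$ has the law of $\sum_j\lambda_jg_j^2$, where the $\lambda_j$ are the eigenvalues of $A$. The test never rejects if $A=0$, so we assume $A\neq0$.

**Definition 2. (Worst-case size)** $S_N(\alpha)$ is the supremum of the rejection probability over all spaces $(\mathcal Z,\rho)$ of negative type and all distributions $P$, when both samples are i.i.d. from $P$. $S_N^{(q)}(\alpha)$ is the same supremum restricted to $\mathcal Z=\mathbb R^d$, $d\ge1$, and $\rho(z,z')=\|z-z'\|^q$.

Except in Section 4, $p=m/N$ stays fixed as $N\to\infty$. We take $0<\alpha<1/e$, write $L=\log(1/\alpha)$, and denote the standard normal upper tail by $\bar\Phi$.

### 2.2 Random Labels

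Under the null hypothesis the pooled sample is exchangeable, and $t_\alpha(A)$ does not depend on its order. We may therefore regard $\sigma$ as a uniformly random arrangement of its entries, independent of $A$.

Let $\xi=(\xi_1,\dots,\xi_N)$ have i.i.d. entries distributed as $\sigma_1$. They have mean zero and variance one, and

$$\xi_i^2=1+\beta\xi_i,\qquad \beta=\sqrt{n/m}-\sqrt{m/n}\ \ge 0. \tag{1}$$

The same identity holds for $\sigma_i$. Note that $1/\nu=1+\beta^2/2$. The inequality of Kearns & Saul (1998), proved in detail by Berend & Kontorovich (2013), states that

$$\log\mathbb E e^{y\xi_1}\le y^2/(2\kappa)\qquad\text{for all }y\in\mathbb R. \tag{2}$$

## 3. Two-Sample Testing

We begin with general semimetrics, and then show that Euclidean distances behave strictly better. The section ends with a consequence for moment conditions.

### 3.1 Semimetrics of Negative Type

**Theorem 3.** *For $p<1/2$,*

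$$\bar\Phi\big(\sqrt{2\nu L}\big)\le\liminf_{N\to\infty}S_N(\alpha)\le\limsup_{N\to\infty}S_N(\alpha)\le2\big(9L^{3/2}\alpha\big)^{\nu}.$$

*The upper bound also holds for $p=1/2$, where $\nu=1$.*

The left side is of order $\alpha^\nu/\sqrt L$, so the bounds agree up to a power of $L$. The lower bound comes from the following example.

**Example 4.** Let $\rho$ be the $\ell_1$ distance on $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$. Put

$$w=\sqrt{2\nu L},\qquad c=\beta w,\qquad r=\log N,\qquad a=1/(c\sqrt r).$$

Let $P$ give mass $1-r/N$ to the origin, and spread the remaining mass uniformly over the points $e_j+ae_0$, $1\le j\le N$.

On the nonzero observations, the Gram matrix in this example is the identity plus a matrix of rank one. The two parts fluctuate independently in the Gaussian limit. For the true labels, (1) makes them fluctuate together. The next inequality shows that no other matrix gives a smaller exponent.

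**Proposition 5.** *If $B$ is positive semidefinite and $\|B\|<1$, then*

$$\mathbb E\exp\Big(\frac\nu2\,\xi^\top B\xi\Big)\le\det(I-B)^{-\nu/2}.$$

Equivalently, the moment generating function of $\xi^\top A\xi$ at positive arguments is at most that of $\sum_j\lambda_j\chi^2_{\nu,j}/\nu$, where the independent chi-squares have $\nu$ degrees of freedom each. By the proof of Theorem 3, no larger constant can replace $\nu$ when $p<1/2$.

We remark that the usual bounds for quadratic forms do not identify this exponent. The Gaussian comparison of Hsu et al. (2012), combined with (2), replaces $A$ by $A/\kappa$. This also inflates the trace, and gives nothing when $\operatorname{tr}A\gg\|A\|_F$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) has an unspecified constant in the exponent. Its sharp form due to Skórski (2027) assumes that the sub-Gaussian variance proxy equals the variance, which for our labels requires $m=n$.

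### 3.2 Powers of the Euclidean Distance

**Theorem 6.** *For $p<1/2$ and $0<q<2$, there are positive constants $c_p$ and $C_{p,q}$ such that*

$$c_p\,\alpha^\kappa/L\le\liminf_{N\to\infty}S^{(q)}_N(\alpha)\le\limsup_{N\to\infty}S^{(q)}_N(\alpha)\le\alpha^\kappa\exp\big(C_{p,q}L^{3/4}\big).$$

The lower bound reflects the familiar skewness of a sparse $2\times2$ table, and already holds on the real line.

**Example 7.** Let $r=\lfloor2L/\beta^2\rfloor+1$ and $P=(1-r/N)\delta_0+(r/N)\delta_1$ on $\mathbb R$.

The upper bound says that no distribution in any dimension has a smaller exponent than this one. It rests on a constraint on Euclidean distance matrices, which excludes the structure of Example 4.

**Proposition 8.** *Let $\rho(z,z')=\|z-z'\|^q$ on a Hilbert space, with $0<q<2$. There is a constant $C_q$ such that, for every $N$ and all points $z_1,\dots,z_N$,*

$$\sum_{i=1}^N\Big(A_{ii}-\frac{\operatorname{tr}A}N\Big)^2\le C_q^2\,\|A\|^2 .$$

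Every finite semimetric space of negative type can be realized by squared Euclidean distances (Sejdinovic et al., 2012, Proposition 4). Thus the exponent equals $\kappa$ throughout $0<q<2$, and drops to $\nu$ at $q=2$.

### 3.3 Moment Conditions

The distributions in Examples 4 and 7 are bounded, but change with $N$. They can be combined into single distributions. Consequently, even in the pointwise guarantee, the first moment cannot be replaced by any lower moment when $m\ne n$.

**Proposition 9.** *Fix $p<1/2$ and $\alpha$. In each of the following spaces there is a fixed $P$, with $\mathbb E\rho^\theta(Z,0)<\infty$ for every $0<\theta<1$, for which the upper limit of the rejection probability is at least:*

1. *$\bar\Phi(\sqrt{2\nu L})$, in the space $\ell_1$;*
2. *$c_p\alpha^\kappa/L$, on the real line with its usual distance.*

## 4. Independence Testing

Given $N$ pairs $(X_i,Y_i)$, the spectral independence test compares $N^{-1}\operatorname{tr}(K_{\mathcal X}HK_{\mathcal Y}H)$ with the $(1-\alpha)$-quantile of $\sum_{i,j}\lambda_i\eta_jg_{ij}^2$. Here $\lambda_i$ and $\eta_j$ are the eigenvalues of $HK_{\mathcal X}H/N$ and $HK_{\mathcal Y}H/N$, and the $g_{ij}$ are independent standard normals.

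Suppose that $X$ takes values in $\{0,1\}$, and let $\sigma$ label the two resulting groups. Then $HK_{\mathcal X}H$ is a multiple of $\sigma\sigma^\top$, and $\|\sigma\|^2=N$. The test is therefore exactly that of Definition 1, applied to the $Y_i$. The ratio of the sample sizes is now set by the distribution, and can be arbitrarily extreme.

**Theorem 10.** *Let $0<q<2$. Let $X$, $U$ and $J$ be independent, with $X\sim\mathrm{Bernoulli}(N^{-7/8})$, $U\sim\mathrm{Bernoulli}(N^{-1/4})$, and $J$ uniform on $\{1,\dots,N^3\}$. Put*

$$Y=(1-N^{-1/8}U)^{1/2}\,e_J\in\mathbb R^{N^3}.$$

*At every fixed level, the spectral independence test based on $\|\cdot\|^q$ rejects with probability tending to one.*

The variables $X$ and $Y$ are independent and lie in unit balls. The case $q=1$ is the classical distance covariance.

## 5. Conclusion

We have found the exact exponent of the worst-case size of the spectral two-sample test. To obtain uniform asymptotic level $\alpha$, it is necessary and sufficient to run the test at nominal level $\alpha^{1/\nu+o(1)}$ for general semimetrics, and at $\alpha^{1/\kappa+o(1)}$ for Euclidean powers below two. Only a balanced design has exponent one. For the independence test, no fixed adjustment of the level suffices.

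These results concern the V-statistic and the spectral threshold; permutation tests remain valid in all our examples. We have not determined the exact factors of lower order, and the upper bounds are informative only at small levels.

## A. Appendix

### A.1 Two Lemmas

The first lemma shows that the Chernoff bound for $Q$ loses only a power of $L$, whatever the spectrum.

**Lemma 11.** *For every nonzero positive semidefinite $A$ there is $s>0$ with $2s\|A\|<1$ and*

$$\mathbb E e^{s(Q-t_\alpha(A))}\le9L^{3/2}\alpha .$$

*Moreover, $s\|A\|_F$ is bounded in terms of $\alpha$ alone.*

*Proof.* Scale so that $\|A\|=1$, and write $t=t_\alpha(A)$. Let $f$ be the density of $Q$, let $G(u)=\mathbb P(Q>u)$, and let $h=f/G$. We use two classical facts. Self-decomposable laws, which include positive weighted sums of independent chi-squares, are unimodal (Yamazato, 1978). Convolution with a log-concave density preserves unimodality (Ibragimov, 1956).

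For $0<\theta<1/2$, the function $e^{\theta u}f(u)$ is proportional to the density of $\sum_j\lambda_j(1-2\theta\lambda_j)^{-1}g_j^2$. Hence

$$e^{\theta u}G(u)=\int_0^\infty e^{\theta(u+y)}f(u+y)\,e^{-\theta y}\,dy$$

is unimodal. Its derivative has the sign of $\theta-h(u)$, so there are no $0<u<u'$ with $h(u)>\theta>h(u')$. It follows that $\min(h,1/2)$ is nondecreasing on $(0,\infty)$.

Now fix $\theta=\min(h(t),1/2)>0$ and $M=3.1\sqrt L$. We claim that

$$G(u)\le M\alpha\, e^{-\theta(u-t)}\qquad\text{for all }u\in\mathbb R. \tag{3}$$

Monotonicity gives this, without the factor $M$, if $u\ge t$ or if $\theta<1/2$. It remains to consider $\theta=1/2$ and $u=t-y$ with $y>0$. If $y>2L$, then (3) follows from $G\le1$.

Suppose that $y\le2L$. The tail of $g_1^2$ is log-convex on $[0,\infty)$, so $\mathbb P(g_1^2>v+y)\ge\mathbb P(g_1^2>v)\,\mathbb P(g_1^2>y)$ for every real $v$. Conditioning on the other terms of $Q$, and using the standard lower bound on Mills' ratio, gives

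$$\alpha=G(t)\ge G(t-y)\,\mathbb P(g_1^2>y)\ge G(t-y)\sqrt{\frac2\pi}\,\frac{e^{-y/2}}{1+\sqrt y}.$$

Since $\sqrt{\pi/2}\,(1+\sqrt{2L})\le M$, this proves (3).

By (3), $\theta(Q-t)$ is stochastically dominated by $\log(M\alpha)$ plus a standard exponential variable. With $s=\theta(1-1/L)$, we obtain

$$\mathbb Ee^{s(Q-t)}\le L\,(M\alpha)^{1-1/L}\le eML\alpha\le9L^{3/2}\alpha .$$

Finally, $\log\mathbb Ee^{sQ}\ge s\operatorname{tr}A+s^2\|A\|_F^2$, while Chebyshev's inequality gives $t\le\operatorname{tr}A+\sqrt{2/\alpha}\,\|A\|_F$. Thus $v=s\|A\|_F$ satisfies $v^2-\sqrt{2/\alpha}\,v\le\log(9L^{3/2}\alpha)$. ∎

The second lemma passes to independent labels, using the coupling of Hájek (1960). Define

$$\bar a=\frac{\operatorname{tr}A}{N},\qquad T^*=\xi^\top A\xi-\beta\bar a\sum_i\xi_i .$$

**Lemma 12.** *There is a coupling of $\sigma$ and $\xi$, with $\sigma$ independent of $\sum_i\xi_i$, such that for every $\alpha'\in(\alpha,1)$,*

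$$\sup_A\ \mathbb P\big(T>t_\alpha(A),\ T^*\le t_{\alpha'}(A)\big)\to0 .$$

*The supremum is over nonzero positive semidefinite matrices with $A\mathbf 1=0$.*

*Proof.* Obtain $\sigma$ from $\xi$ by switching uniformly chosen entries of the overrepresented value until exactly $m$ entries are positive. Given $\sum_i\xi_i$, the vector $\sigma$ is uniform. The pairs $(\xi_i,\sigma_i)$ are exchangeable and bounded, and $\mathbb P(\xi_1\ne\sigma_1)\le N^{-1/2}$. Hence $\Delta_i=\xi_i-\sigma_i$ and $\Delta_{ij}=\xi_i\xi_j-\sigma_i\sigma_j$ have second moments $O(N^{-1/2})$. Constants in this proof depend only on $p$.

For $i\ne j$, put $c_{ij}=A_{ij}+\bar a/(N-1)$. By (1) and $\sum_i\sigma_i=0$,

$$T^*-T=\beta\sum_i(A_{ii}-\bar a)\Delta_i+\sum_{i\ne j}c_{ij}\Delta_{ij}-\frac{\bar a}{N-1}\sum_{i\ne j}\Delta_{ij}.$$

The coefficients in the first sum add up to zero. By exchangeability, that sum has second moment at most $2\|A\|_F^2\,\mathbb E\Delta_1^2$.

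The $c_{ij}$ also add up to zero, and have row sums $\bar a-A_{ii}$. Both $V_1=\sum_i(\bar a-A_{ii})^2$ and $V_2=\sum_{i\neq j} c_{ij}^2$ are at most $\|A\|_F^2$. Expand the square of the second sum, and group the terms according to whether the two index pairs share two, one or no indices. The coefficients of these groups total $2V_2$, $4(V_1-V_2)$ and $2V_2-4V_1$. The second moment is therefore at most $12\|A\|_F^2\,\mathbb E\Delta_{12}^2$.

The third sum equals $(\sum_i\xi_i)^2-\beta\sum_i\xi_i$, which has first absolute moment $O(N)$. Since $\bar a\le\|A\|_F/\sqrt N$, we conclude that

$$\mathbb E|T^*-T|=O(N^{-1/4})\,\|A\|_F. \tag{4}$$

By Carbery & Wright (2001), a nonzero quadratic polynomial $F$ in a standard Gaussian vector satisfies $\mathbb P(|F|\le\delta(\mathbb EF^2)^{1/2})\le C\sqrt\delta$, with $C$ universal. Apply this to $F=Q-t_\alpha(A)$, for which $\mathbb EF^2\ge2\|A\|_F^2$. It gives $\delta>0$, depending only on $\alpha'-\alpha$, such that $t_{\alpha'}(A)\le t_\alpha(A)-\delta\|A\|_F$. The lemma follows from (4) and Markov's inequality. ∎

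### A.2 Proofs of the Upper Bounds

*Proof.* (**Proposition 5**) We first show that, for $0\le\pi<1$ and $y\in\mathbb R$,

$$\frac1\nu\log\mathbb Ee^{\nu(\pi\xi_1^2/2+y\xi_1)}\le\frac{y^2}{2(1-\pi)}-\frac12\log(1-\pi)=\log\mathbb Ee^{\pi g_1^2/2+yg_1}. \tag{5}$$

Parametrize the laws on the two values of $\xi_1$ by their mean $\mu$. By (1), the corresponding variance is $V=1+\beta\mu-\mu^2$. Let $D(\mu)$ be the relative entropy with respect to the law of $\xi_1$. Then $D(0)=D'(0)=0$ and $D''=1/V$. By the Gibbs variational formula, the left side of (5) equals

$$\max_\mu\Big\{\frac\pi2(V+\mu^2)+y\mu-\frac{D(\mu)}\nu\Big\}. \tag{6}$$

Put $\psi(v)=(v-1-\log v)/2$ and $\Gamma(\mu)=\mu^2/2+\psi(\max(V,1))$. This function is continuously differentiable, with $\Gamma(0)=\Gamma'(0)=0$. Outside $[0,\beta]$ we have $V<1$, so $\Gamma''=1\le D''/\nu$. On $(0,\beta)$ we have $V>1$ and $\Gamma=(\beta\mu-\log V)/2$, so

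$$\Gamma''=\frac1V\Big(1+\frac{(\beta-2\mu)^2}{2V}\Big)\le\frac{1+\beta^2/2}V=\frac{D''}\nu .$$

Hence $\Gamma\le D/\nu$. Since $\pi\ge0$, the quantity (6) is at most

$$\sup_{\mu\in\mathbb R}\Big\{y\mu-\frac{1-\pi}2\mu^2\Big\}+\sup_{v>0}\Big\{\frac{\pi v}2-\psi(v)\Big\},$$

which is the right side of (5).

We now replace one coordinate at a time. Define

$$F_i(x_1,\dots,x_i)=\mathbb E\exp\big(\tfrac12\zeta^\top B\zeta\big),\qquad\zeta=(x_1,\dots,x_i,g_{i+1},\dots,g_N).$$

Then $F_N(x)=\exp(x^\top Bx/2)$ and $F_0=\det(I-B)^{-1/2}$. Gaussian integration shows that $\log F_i=\pi_ix_i^2/2+yx_i+y'$, where $y$ and $y'$ depend only on $x_1,\dots,x_{i-1}$, and

$$\pi_i=B_{ii}+B_{iJ}(I-B_{JJ})^{-1}B_{Ji},\qquad J=\{i+1,\dots,N\}. \tag{7}$$

Clearly $\pi_i\ge0$. Also $\pi_i<1$, because $1-\pi_i$ is a Schur complement in a principal submatrix of the positive definite matrix $I-B$. Thus (5) gives

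$$\mathbb E\,F_i(x_1,\dots,x_{i-1},\xi_i)^\nu\le F_{i-1}(x_1,\dots,x_{i-1})^\nu .$$

Iterating yields $\mathbb EF_N(\xi)^\nu\le F_0^\nu$. ∎

*Proof.* (**Theorem 3**, upper bound) Condition on $A$. Take $\alpha<\alpha'<1/e$, and write $t'=t_{\alpha'}(A)$ and $L'=\log(1/\alpha')$. Let $s$ be given by Lemma 11 at level $\alpha'$. Markov's inequality and Proposition 5 with $B=2sA$ give

$$\mathbb P(\xi^\top A\xi>t')\le\big(\mathbb Ee^{s(Q-t')}\big)^\nu\le\big(9L'^{3/2}\alpha'\big)^\nu .$$

When $\sum_i\xi_i\ge0$, we have $\xi^\top A\xi\ge T^*$. By Lemma 12, therefore,

$$\mathbb P\big(T>t_\alpha(A)\big)\,\mathbb P\Big(\sum_i\xi_i\ge0\Big)\le\mathbb P(\xi^\top A\xi>t')+o(1),$$

uniformly in $A$. The second factor on the left tends to $1/2$. Let $N\to\infty$, and then $\alpha'\downarrow\alpha$. ∎

*Proof.* (**Proposition 8**) By homogeneity, we may work with $\tilde K=NA=-\frac12HRH$ and assume that the points have diameter one. Since $R_{ij}=(e_i-e_j)^\top\tilde K(e_i-e_j)$, we have $2\|\tilde K\|\ge1$. The centred diagonal of $\tilde K$ is the vector $HR\mathbf 1/N$. It therefore suffices to show that $\|HRe_j\|\le C_q\|\tilde K\|$ for every $j$.

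For a constant $b_q>0$,

$$u^{q/2}=b_q\int_0^\infty(1-e^{-\tau u})\,\tau^{-1-q/2}\,d\tau .$$

Define

$$\chi(u)=b_q\int_1^\infty e^{-\tau u}\tau^{-1-q/2}\,d\tau,\qquad M_{ij}=\chi(\|z_i-z_j\|^2).$$

Gaussian kernels are positive definite. Hence $M$ and $2\tilde K-HMH$ are positive semidefinite, the latter being the contribution of $0<\tau<1$ to $-HRH$. It follows that

$$\|HMe_j\|^2\le\|HM^{1/2}\|^2\,\|M^{1/2}e_j\|^2=\|HMH\|\,\chi(0)\le2\chi(0)\|\tilde K\|\le4\chi(0)\|\tilde K\|^2 .$$

For $0<u\le1$,

$$\frac{-\chi'(u)}{(u^{q/2})'}=\frac{\int_u^\infty e^{-v}v^{-q/2}\,dv}{\int_0^\infty e^{-v}v^{-q/2}\,dv}\ge\delta_q>0,$$

where $\delta_q$ is the value at $u=1$. Thus $|R_{ij}-R_{lj}|\le\delta_q^{-1}|M_{ij}-M_{lj}|$ for all $i$ and $l$. Since $\|Hv\|^2=N^{-1}\sum_{i<l}(v_i-v_l)^2$, we obtain $\|HRe_j\|\le\delta_q^{-1}\|HMe_j\|$, as required. ∎

*Proof.* (**Theorem 6**, upper bound) Condition on $A$, and take $\alpha'$, $L'$, $t'$ and $s$ as in the proof of Theorem 3. For $0<\varepsilon<1$, put

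$$B=2(1-\varepsilon)sA,\qquad b=\operatorname{tr}B/N,\qquad\kappa_\varepsilon=\kappa/(1+\varepsilon).$$

Then $\|B\|\le1-\varepsilon$. By (1) and (2), for $0\le\pi<1$ and $y\in\mathbb R$,

$$\frac1{\kappa_\varepsilon}\log\mathbb Ee^{\kappa_\varepsilon(\pi\xi_1^2/2+y\xi_1-\beta b\xi_1/2)}\le\frac\pi2+\frac{\big(y+\beta(\pi-b)/2\big)^2}{2(1+\varepsilon)}\le\frac\pi2+\frac{y^2}2+\frac{\beta^2(\pi-b)^2}{8\varepsilon}.$$

The sum $\pi/2+y^2/2$ is at most the right side of (5). Repeat the iteration in the proof of Proposition 5, attaching the factor $e^{-\beta b\xi_i/2}$ to coordinate $i$. This gives

$$\Big(\mathbb Ee^{\kappa_\varepsilon(1-\varepsilon)sT^*}\Big)^{1/\kappa_\varepsilon}\le\mathbb Ee^{(1-\varepsilon)sQ}\ \exp\Big(\frac{\beta^2}{8\varepsilon}\sum_i(\pi_i-b)^2\Big). \tag{8}$$

To bound the last sum, let $d_i=B_{ii}-b$ and $u_i=(B^2)_{ii}$. By (7), $|\pi_i-b|\le|d_i|+u_i/\varepsilon$. Proposition 8 gives $\|d\|\le C_q$. Since $0\le u_i\le B_{ii}$,

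$$\|u\|^2\le\sum_iu_i(b+d_i)\le N^{-1/2}\|B\|_F^3+C_q\|u\| .$$

By Lemma 11, $\|B\|_F$ is bounded in terms of $\alpha'$. Hence $\|u\|\le C_q+1$ for all large $N$, uniformly in $A$. The last factor in (8) is then at most $e^{C/\varepsilon^3}$, where $C$ depends only on $p$ and $q$.

Markov's and Jensen's inequalities now give

$$\mathbb P(T^*>t')\le\Big[\big(9L'^{3/2}\alpha'\big)^{1-\varepsilon}e^{C/\varepsilon^3}\Big]^{\kappa/(1+\varepsilon)} .$$

Apply Lemma 12, let $N\to\infty$, and then let $\alpha'\downarrow\alpha$. Since $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$,

$$\limsup_{N\to\infty}S_N^{(q)}(\alpha)\le9L^{3/2}\,\alpha^\kappa\exp\big(2\varepsilon L+C/\varepsilon^3\big).$$

The choice $\varepsilon=L^{-1/4}$ completes the proof. ∎

### A.3 Proofs of the Lower Bounds

Write $\tilde g=Hg$, so that $NT=\sigma^\top K\sigma$ and $NQ=\tilde g^\top K\tilde g$. Distance kernels are centred at the origin, and $\mathcal I$ denotes the set of indices of the nonzero observations.

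*Proof.* (**Theorem 3**, lower bound) In Example 4, $|\mathcal I|/r\to1$ in probability, and the nonzero observations are distinct with probability tending to one. In that case, $K_{ij}=a+\mathbb 1\{i=j\}$ for $i,j\in\mathcal I$, and all other entries vanish. By (1),

$$NT=a\Big(\sum_{i\in\mathcal I}\sigma_i\Big)^2+|\mathcal I|+\beta\sum_{i\in\mathcal I}\sigma_i,\qquad NQ=a\Big(\sum_{i\in\mathcal I}\tilde g_i\Big)^2+\sum_{i\in\mathcal I}\tilde g_i^2 .$$

Condition on $\mathcal I$. Since $|\mathcal I|^2/N\to0$, the vectors $(\sigma_i)_{i\in\mathcal I}$ and $(\tilde g_i)_{i\in\mathcal I}$ are within $o(1)$ in total variation of $(\xi_i)_{i\in\mathcal I}$ and $(g_i)_{i\in\mathcal I}$. The central limit theorem gives

$$\frac{c\,(NT-|\mathcal I|)}{\sqrt r}\rightsquigarrow W^2+c\beta W,\qquad\frac{c\,(NQ-|\mathcal I|)}{\sqrt r}\rightsquigarrow W_1^2+\sqrt2\,c\,W_2,$$

where $W$, $W_1$ and $W_2$ are independent standard normals.

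The second limit has a continuous, strictly increasing distribution function, so the rescaled threshold converges to its $(1-\alpha)$-quantile $t_\infty$. We have $\sqrt2cW_2\le W_2^2+c^2/2$ and $\mathbb P(W_1^2+W_2^2>2L)=\alpha$. Using $2L=w^2(1+\beta^2/2)$ and $c=\beta w$, we find

$$t_\infty\le2L+c^2/2=w^2+c\beta w .$$

The first limit exceeds this value whenever $W>w$, which has probability $\bar\Phi(w)$. ∎

*Proof.* (**Theorem 6**, lower bound) In Example 7, suppose that $|\mathcal I|=r$. Then $A$ has a single nonzero eigenvalue, which is at most $r/N$. Since $\mathbb P(g_1^2>2L)\le\alpha$, we have $Nt_\alpha(A)\le2Lr$.

If at least $(1-p)r$ of the nonzero observations belong to the first sample, then $\sum_{i\in\mathcal I}\sigma_i\ge\beta r$. In that case $NT\ge\beta^2r^2>2Lr$, and the test rejects. The probability of these events tends to

$$\frac{e^{-r}r^r}{r!}\ \mathbb P\big(\mathrm{Bin}(r,p)\ge(1-p)r\big)\ \ge\ \frac{c_p'}r\exp\Big(-r(1-2p)\log\frac{1-p}p\Big).$$

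The inequality follows from Stirling's formula, applied to the Poisson factor and to the binomial term at $\lceil(1-p)r\rceil$. The exponential equals $e^{-r\kappa\beta^2/2}$, and $r\le2L/\beta^2+1$, which gives the claim. ∎

*Proof.* (**Proposition 9**) Choose admissible sample sizes $N_1<N_2<\cdots$, with $N_1$ large, such that $l_k=\log N_k$ satisfies $l_1+\dots+l_{k-1}=o(\sqrt{l_k})$. We build $P$ from blocks.

In case 1, block $k$ consists of the nonzero points of Example 4 for $N=N_k$, with their masses. These points are multiplied by $N_k$, and different blocks use disjoint coordinates. In case 2, block $k$ is the point $y_k=N_kl_k$, with mass $r/N_k$, where $r$ is as in Example 7. In both cases the remaining mass is placed at the origin. Block $k$ contributes $O(l_kN_k^{\theta-1})$ to the moment of order $\theta$, and this is summable for $\theta<1$.

At $N=N_k$, with probability tending to one, no observation comes from a later block. We can then write $K=K'+K''$, as follows.

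- In case 1, $K'$ is the Gram matrix of the earlier coordinates, and $K''$ is $N_k$ times the Gram matrix of Example 4.
- In case 2, $K'_{ij}=\min(z_i,z_j,y_{k-1})$, and $K''$ is $y_k-y_{k-1}\sim N_kl_k$ times the Gram matrix of Example 7.

The matrix $K'$ is positive semidefinite, and $\mathbb E\operatorname{tr}K'/N=O(l_1+\dots+l_{k-1})$. Its contributions to $T$ and $Q$ are nonnegative, with conditional means at most $2\operatorname{tr}K'/N$. They are therefore $o_P(\sqrt{l_k})$.

The two preceding proofs, applied to $K''$, compare the statistic with the threshold on the scales $\sqrt{l_k}$ and $l_k$, respectively. Both comparisons are strict, so adding $K'$ does not affect the limiting lower bounds. ∎

*Proof.* (**Theorem 10**) Put $h=N^{-1/8}$ and $f(u)=(2-hu)^{q/2}$. With probability tending to one, all of the following hold:

- the $J_i$ are distinct;
- $m=\sum_iX_i$ is within a factor of two of $N^{1/8}$;
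- $\sum_iU_i$ is within a factor of two of $N^{3/4}$;
- no index has $X_i=U_i=1$.

Condition on such a sample. For $i\ne j$,

$$\|Y_i-Y_j\|^q=f(U_i+U_j)=f(0)-c_1(U_i+U_j)-c_2U_iU_j,$$

where $c_1=f(0)-f(1)$ and $c_2=2f(1)-f(0)-f(2)$. By concavity $c_2\ge0$, and $c_2=O(h^2)$. Let $c_3=f(0)-f(2)$, which is positive and of exact order $h$, and write $\mathbf U=(U_1,\dots,U_N)^\top$. Since the distance matrix has zero diagonal,

$$2NA=H\big(c_2\mathbf U\mathbf U^\top+f(0)I-c_3\operatorname{diag}\mathbf U\big)H .$$

Whenever $U_i=1$, we have $\sigma_i^2=m/n$. Hence

$$2NT\ge f(0)N-c_3\frac mn\sum_iU_i=f(0)N-o(1).$$

On the other hand,

$$2NQ=c_2(\mathbf U^\top\tilde g)^2+f(0)\|\tilde g\|^2-c_3\sum_iU_i\tilde g_i^2=f(0)N-c_3\sum_iU_i+O_P(\sqrt N).$$

The term $c_3\sum_iU_i$ is of exact order $N^{5/8}$. Thus, for large $N$, the statistic $T$ exceeds every fixed quantile of $Q$. By the equivalence noted in Section 4, the independence test rejects. ∎
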